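\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Lower deviations of suprema of Gaussian polynomials]{Lower deviations of suprema of Gaussian polynomials\\ An arithmetical criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0<\lambda_1<\dots<\lambda_n$ be arbitrary reals and let
$$X(t)=\sum_{k\le n}a_k\big(g_k\cos\lambda_kt+g'_k\sin\lambda_kt\big),$$
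where the $g_k,g_k'$ are independent standard Gaussian variables. We prove that for $0<\Theta\le\sqrt n\min_k|a_k|$, up to absolute constants,
$$-\log\P\Big\{\sup_{t\in\R}X(t)\le\Theta\Big\}\asymp \cH+\sum_{k\le n}\log\frac{\sqrt n\,|a_k|}{\Theta},$$
where
$$\cH=\min\sum_j n_j\Big\{\log\frac n{n_j}+\log\Big(e+d_j+\log\frac{V_j}{n_j}\Big)\Big\}.$$
The minimum runs over the partitions of the frequencies into parts of $n_j$ elements, each contained in a generalized arithmetic progression of rank $d_j$ and volume $V_j$. The formula also holds for $\sup_{[0,T]}|X|$, with $\cH$ computed from the integers $\lfloor T\lambda_k\rfloor$, when the numbers $\pm\lambda_k$ are at least $4\pi/T$ apart.

For arbitrary coefficients and higher levels we prove an inverse theorem, with a polynomial loss in the level. If the deviation is not too unlikely, then apart from its largest terms $X$ is close in mean square to a sum of few polynomials with frequencies in small progressions. Finally we show that a frequency set carries exponentially many polynomials with coefficients $0,\pm1$ and supremum $O(\sqrt n)$ if and only if a positive proportion of it lies in a progression of bounded rank and volume $O(n)$.
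\end{abstract}

\maketitle

\section{Introduction-Results}\label{s1}

We study the probability that an almost periodic Gaussian polynomial stays below a given level, and the way this probability depends on the frequencies. Let $\Lambda=\{\lambda_1<\dots<\lambda_n\}$ be a set of positive reals, let $a_1,\dots,a_n$ be non-zero reals, and put
\begin{equation}\label{X}
X(t)=\sum_{k\le n}a_k\big(g_k\cos\lambda_kt+g'_k\sin\lambda_kt\big),\qquad \sigma^2=\sum_{k\le n}a_k^2,
\end{equation}
where the $g_k,g'_k$ are independent $\mathcal N(0,1)$ variables. For $0<T\le\infty$ we want to estimate
$$\Upsilon(\Theta)=-\log\P\Big\{\sup_{0\le t\le T}|X(t)|\le\Theta\Big\}.$$

When $T=\infty$ the supremum is that over $\R$. This case includes the trigonometrical polynomials, and nothing is assumed about $\Lambda$. The absolute value is then unimportant, since (see Section \ref{s2})
\begin{equation}\label{onesided}
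\tfrac12\Upsilon(\Theta)\le-\log\P\Big\{\sup_{t\in\R}X(t)\le\Theta\Big\}\le\Upsilon(\Theta).
\end{equation}
When $T<\infty$ we assume throughout that
\begin{equation}\label{sep}
\lambda_1\ge2\pi/T,\qquad \lambda_{k+1}-\lambda_k\ge4\pi/T\quad(1\le k<n).
\end{equation}
We put $\ell_k=\lfloor T\lambda_k\rfloor$ if $T<\infty$, and $\ell_k=\lambda_k$ if $T=\infty$. The $\ell_k$ are distinct, and $\Lambda_T$ denotes their set.

For integer frequencies Weber \cite{W2} bounded such probabilities by means of the cyclic decoupling inequality of Klein, Landau and Shucker \cite{KLS}. His bound depends on the coefficients only. For real frequencies he compared $X$ with a periodic polynomial, and he drew attention to the lack of deviation estimates on the line and on long intervals. He had earlier related these questions to Littlewood's problem on exponential sums \cite{W1}.

The mean of the supremum is well understood, see Marcus and Pisier \cite{MP}. For the lower tail, the theorem of Kuelbs and Li \cite{KL} and the recent two-sided theorem of Mourtada \cite{Mo} express $\Upsilon$ through covering numbers and local widths of a convex hull. It remains to find how these depend on the frequencies. This was done for boxes and for the planar hyperbolic cross by Kashin and Temlyakov \cite{KT}. The related problem for the Brownian sheet was solved by Bilyk, Neumayer and Ullrich \cite{BNU} and by Wengiel \cite{Wen}. We know of no result giving the order of $\Upsilon$ for all frequency sets, even when $a_k\equiv1$.

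\subsection{The order of the deviation.}
A \emph{progression} of rank $d\ge0$ and volume $V=N_1\cdots N_d$ is a set of reals
$$P=\{\omega_0+m_1\omega_1+\dots+m_d\omega_d:\ m_i\in\mathbb Z,\ 0\le m_i<N_i\},$$
the $N_i$ being positive integers. A point has rank $0$ and volume $1$. For a set $\Lambda$ of $n$ reals we define
\begin{equation}\label{H}
\cH(\Lambda)=\min\sum_jn_j\Big\{\log\frac n{n_j}+\log\Big(e+d_j+\log\frac{V_j}{n_j}\Big)\Big\}.
\end{equation}
The minimum runs over all partitions of $\Lambda$ into parts of $n_j$ elements, the $j$-th part lying in a progression of rank $d_j$ and volume $V_j$. We call the expression in braces the \emph{cost} of the part. Always $n\le\cH(\Lambda)\le n\log(en)$. Our main result is the following.

\begin{theorem}\label{main}
Let $0<T\le\infty$, and assume \eqref{sep} if $T<\infty$.

{\rm(i)} For $0<\Theta\le\sqrt n\min_k|a_k|$,
$$\Upsilon(\Theta)\asymp\cH(\Lambda_T)+\sum_{k\le n}\log\frac{\sqrt n\,|a_k|}\Theta .$$

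{\rm(ii)} If $a_k\equiv1$, then $\Upsilon(u\sqrt n)\asymp\cH(\Lambda_T)$ for $1\le u\le\exp\{c\,\cH(\Lambda_T)/n\}$.

\noindent All the constants are absolute.
\end{theorem}

The sum in (i) is a geometric mean of the coefficients, as in the Szeg\"o type bound of \cite{W1}. The term $\cH$ is the contribution of the frequencies. A polynomial with frequencies in a progression of rank $d$ is, up to a unimodular factor, a periodic function of $d$ variables read along a line. So the theorem says that splitting $X$ into such polynomials is always the best way to keep it small, up to a constant in the exponent.

As $\cH$ is invariant under dilations, we get a cyclic approximation with no additive error term.

\begin{corollary}\label{cyc}
Let $T<\infty$, assume \eqref{sep}, and let $X^\perp$ be the periodic polynomial obtained from $X$ by replacing $\lambda_k$ with $\lfloor T\lambda_k\rfloor/T$. For $0<\Theta\le\sqrt n\min_k|a_k|$,
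$$-\log\P\Big\{\sup_{0\le t\le T}|X(t)|\le\Theta\Big\}\asymp-\log\P\Big\{\sup_{t\in\R}X^\perp(t)\le\Theta\Big\}.$$
\end{corollary}

The next corollary concerns the volume problem of \cite{KT} and the discretization problem of Kashin, Konyagin and Temlyakov \cite{KKT}. Let $\mathcal T(\Lambda)$ be the real span of the functions $\cos\lambda_kt$, $\sin\lambda_kt$. Let $B_\infty$ and $B_2$ be its unit balls for the uniform norm and the mean square norm on $\R$.

\begin{corollary}\label{volume}
{\rm(i)} We have $n+\log(\vol B_2/\vol B_\infty)\asymp\cH(\Lambda)$.

{\rm(ii)} If $\sup_\R|f|\le\rho\max_{i\le m}|f(t_i)|$ for all $f\in\mathcal T(\Lambda)$, then
$$\cH(\Lambda)\le Cn\log\big(2\rho\log(em/n)\big).$$
\end{corollary}

Thus if $O(n)$ nodes suffice with $\rho=O(1)$, then for each $\eps>0$ all but $\eps n$ frequencies lie in $O_\eps(1)$ progressions of rank $O_\eps(1)$ and volume $O_\eps(n)$.

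\subsection{Moderate deviations. An inverse theorem.}
We now allow arbitrary coefficients and all levels $u\sigma$ with $u\ge1$. For $M,w\ge1$, call a progression \emph{$(M,w)$-small} if its rank is at most $w$ and its volume at most $Me^w$. Put
$$\alpha_M(w)=\min_U\ \frac1{\sigma^2}\sum\big\{a_k^2:\ a_k^2\le\sigma^2/M,\ \ell_k\notin U\big\},$$
where $U$ runs over the unions of at most $w$ such progressions.

\begin{theorem}[\bf Inverse theorem]\label{inverse}
Let $0<T\le\infty$, assume \eqref{sep} if $T<\infty$, and let $M\ge1$.

{\rm(i)} For every $u\ge1$,
$$\Upsilon(u\sigma)\ge\frac M{12}\Big(\alpha_M\big((2u)^C\big)-\frac1{2u}\Big).$$

{\rm(ii)} Conversely, if all the $\ell_k$ lie in a union of at most $w$ progressions which are $(M,w)$-small, then $\Upsilon(Cw^{3/2}\sigma)\le Me^{-w}$.
\end{theorem}

Suppose for instance that $\Upsilon(u\sigma)\le N$ with $N\ge1$, and take $M=24uN$, $w=(2u)^C$. By (i), $X$ splits into at most $M$ large terms, a remainder of variance at most $\sigma^2/u$, and a polynomial of the kind described in (ii).

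\subsection{Flat polynomials.}
Let $F_u(\Lambda)$ be the number of vectors $\eps\in\{-1,0,1\}^n$ such that $\sup_\R|\sum_k\eps_ke^{i\lambda_kt}|\le u\sqrt n$. For consecutive frequencies and large $u$ this number grows exponentially, even with coefficients $\pm1$ (Spencer \cite{Sp}). Let $\kappa=\kappa(\Lambda)$ be the least $w\ge1$ such that some $(n,w)$-small progression contains at least $n/w$ elements of $\Lambda$.

\begin{theorem}\label{flat}
For every $\Lambda$ and every $u\ge1$,
$$c\,\kappa^{-2}\le\frac1n\log F_u(\Lambda)\le Cu\,\kappa^{-c}.$$
\end{theorem}

For fixed $u$, flat polynomials are therefore exponentially numerous exactly when $\kappa$ stays bounded. This is the opposite extreme to Sidon sets, whose arithmetical description is due to Pisier \cite{Pi}. For the analogous inverse problem for the $L^1$ norm, see Bloom and Green \cite{BG}.

\medskip
{\bf Discussion.} Let $a_k\equiv1$. The following estimates are checked in Section \ref{s6}. In the first three, $T=\infty$.

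--- For a union of $J$ sets $\{\omega_j,2\omega_j,\dots,m\omega_j\}$, with rationally independent $\omega_j$, we have $\Upsilon(\sqrt n)\asymp n\log(eJ)$.

--- For the first $n$ squares, $\Upsilon(\sqrt n)=n\log\log n+O(n)$.

--- For the first $n$ primes, $\Upsilon(\sqrt n)=n\log\log\log n+O(n)$.

--- For the frequencies $\log p$, $p\le x$, with $x$ large and $x^4\le T\le\infty$, we have $\Upsilon(\sqrt n)\asymp n\log\min(\log T,n)$.

For the squares and the primes $\kappa\to\infty$, so that $F_u=e^{o(n)}$ for each $u$.

Two limitations should be noted. At levels above those of Theorem \ref{main} we do not obtain the order of $\Upsilon$: Theorem \ref{inverse} loses a power of $u$, and its remainder is small in mean square only. Also, we do not know whether $\Upsilon(\sqrt n)/\cH$ tends to $1$ whenever $\cH/n\to\infty$.

The proofs go as follows. We bound $\Upsilon$ from below by an integral, over the levels $u$, of a mean square distance. If this distance is small, a high moment of the covariance is large. This in turn puts a proportion $u^{-C}$ of the spectral measure in a small progression. Every loss is a power of $u$, and the levels are integrated against $\dd u/u$. This is why only a constant factor is lost in Theorem \ref{main}.

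\medskip
\noindent{\it Notation.} The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density and $G$ for a vector with law $\gamma$. The energy $\cE(A)$ of a finite set $A$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $A$.

\section{\bf Gaussian inequalities}\label{s2}

We first recall three results. Let $K$ be a closed symmetric convex subset of $\R^m$ with non-empty interior.

\begin{lemma}\label{classical}
{\rm(a) (Anderson \cite{An})} If $Y$ is a centered Gaussian vector and $Z$ is independent of $Y$, then $\P\{Y+Z\in K\}\le\P\{Y\in K\}$.

{\rm(b) (Khatri--\v Sid\'ak \cite{Si})} For any countable centered Gaussian family $(Y_i)$, we have $\P\{|Y_i|\le\theta_i\text{ for all }i\}\ge\prod_i\P\{|Y_i|\le\theta_i\}$.

{\rm(c) (Harg\'e \cite{Ha})} If $F$ is convex, then $\E(F(G)\,|\,G\in K)\le\E F(G)$.
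\end{lemma}

By (a), deleting terms from $X$ does not increase $\Upsilon$. If $\Delta$ is a diagonal matrix with diagonal entries $\ge1$, then
\begin{equation}\label{det}
\P\{\Delta G\in K\}=\frac1{\det\Delta}\int_K\varphi(\Delta^{-1}y)\,\dd y\ge\frac{\gamma(K)}{\det\Delta}.
\end{equation}
In particular
\begin{equation}\label{scale}
\Upsilon(\Theta/\tau)\le\Upsilon(\Theta)+2n\log\tau,\qquad\tau\ge1.
\end{equation}

Write $X(t)=\langle v_t,G\rangle$ with $v_t\in\R^{2n}$. Nakamura and Tsuji \cite{NT} (see also \cite{MNT}) proved that $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for convex sets whose Gaussian barycenters are at the origin. The set $A=\{y:\sup_\R\langle v_t,y\rangle\le\Theta\}$ is invariant under the rotations induced by time shifts, and these fix only the origin. Taking $B=-A$ gives \eqref{onesided}.

From now on we put
$$K=\Big\{y\in\R^{2n}:\sup_{0\le t\le T}|\langle v_t,y\rangle|\le1\Big\},\qquad D(u)=\E\dist(G,uK)^2 .$$
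The function $D$ is non-increasing. Related comparisons between Gaussian measure and the convex order appear in \cite{CO}.

\begin{lemma}\label{integral}
For every $\Theta>0$,
$$\Upsilon(\Theta)\ge\int_\Theta^\infty D(u)\frac{\dd u}u\ge\log2\,\sum_{s\ge1}D(2^s\Theta).$$
\end{lemma}

\begin{proof}
From $\gamma(uK)=u^{2n}\int_K\varphi(uy)\,\dd y$ we get
$$u\frac{\dd}{\dd u}\log\gamma(uK)=2n-\E\big(|G|^2\,\big|\,G\in uK\big).$$
The function
\begin{equation}\label{F}
F(x)=|x|^2-\dist(x,uK)^2=\sup_{y\in uK}\big(2\langle x,y\rangle-|y|^2\big)
\end{equation}
is convex and equals $|x|^2$ on $uK$. By Lemma \ref{classical}(c), the conditional expectation above is at most $\E F(G)=2n-D(u)$. It remains to integrate, since $\gamma(uK)\to1$ as $u\to\infty$.
\end{proof}

For a set $S$ of indices, let $X_S$ be the corresponding part of \eqref{X}, and put
$$R_S(t)=\sum_{k\in S}a_k^2\cos\lambda_kt .$$
We write $R$ when $S$ contains all the indices. For an almost periodic function $f$ let
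$$\cM f=\frac1{T^2}\int_0^T\!\!\int_0^Tf(s-t)\,\dd s\,\dd t ,$$
and let $\cM f$ be the mean value of $f$ if $T=\infty$. The function $\psi(\xi)=\cM e^{i\xi t}$ is the indicator of $\{0\}$ if $T=\infty$. Otherwise
\begin{equation}\label{psi}
0\le\psi(\xi)\le\min\big(1,4/(T\xi)^2\big).
\end{equation}

The test function of the next lemma is a Gaussian substitute for a Riesz product. Its second moment is computed as in Kahane's multiplicative chaos \cite{Ka}.

\begin{lemma}\label{test}
Let $\alpha=R_S(0)$ and $0<u\le\beta\alpha$. Then
$$(\beta\alpha-u)^2\le D(u)\;\cM\big[R\sinh(\beta^2R_S)\big].$$
\end{lemma}

\begin{proof}
Let $\phi_t=e^{-\beta^2\alpha/2}\sinh(\beta X_S(t))$. Direct Gaussian computations give
$$\E|\phi_t|\le1,\qquad\E\,\phi_tX(t)=\beta\alpha,\qquad\E\,\phi_s\phi_t=\sinh\big(\beta^2R_S(s-t)\big).$$
Suppose $T<\infty$. Put $\zeta=T^{-1}\int_0^T\phi_tv_t\,\dd t$, and let $Y$ be the point of $uK$ nearest to $G$. Since $|\langle v_t,Y\rangle|\le u$ on $[0,T]$, we have
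$$\E\langle\zeta,G-Y\rangle\ge\beta\alpha-u,\qquad \E|\zeta|^2=\cM\big[R\sinh(\beta^2R_S)\big].$$
The claim follows from the Cauchy--Schwarz inequality. If $T=\infty$, define $\zeta$ by averaging over $[0,T']$ and let $T'\to\infty$.
\end{proof}

In the opposite direction we have the following estimate, proved by a standard discretization. Put $Z_S(t)=\sum_{k\in S}a_k(g_k-ig'_k)e^{i\lambda_kt}$, so that $X_S=\Re Z_S$, and let $\sigma_S^2=R_S(0)$.

\begin{lemma}\label{grid}
Assume that the $\ell_k$, $k\in S$, lie in a progression of rank $d$ and volume $V$. Then for $h\ge1$, with the convention $0^0=1$,
$$\P\Big\{\sup_{0\le t\le T}|Z_S(t)|\le22\,\sigma_S\sqrt h\Big\}\ge\exp\big\{-7(8d)^dVe^{-h}\big\}.$$
\end{lemma}

\begin{proof}
Write $\ell_k=\omega_0+\langle\mathbf m_k,\omega\rangle$, where $\mathbf m_k$ is an integer point of $\prod_i[0,N_i)$. If $T<\infty$, let $\theta_k=T\lambda_k-\ell_k\in[0,1)$ and
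$$Q_r(\xi)=\sum_{k\in S}a_k(g_k-ig_k')\,\theta_k^r\,e^{i\langle\mathbf m_k,\xi\rangle},\qquad\xi\in\R^d,\ r\ge0 .$$
For $0\le s\le1$ we have $Z_S(sT)=e^{i\omega_0s}\sum_r\frac{(is)^r}{r!}Q_r(s\omega)$. If $T=\infty$, then $Z_S(t)=e^{i\omega_0t}Q_0(t\omega)$ and only $r=0$ is needed.

Take the grid with $8dN_i$ equidistant points in the $i$-th coordinate. It has $(8d)^dV$ points. By Bernstein's inequality, $\|Q_r\|_\infty$ is at most twice the maximum of $|Q_r|$ on the grid.

Consider the event that, for all $r$, the real and imaginary parts of $Q_r$ are at most $\sigma_S\sqrt{2(h+r)}$ in modulus on the grid. Each of these conditions fails with probability at most $e^{-h-r}$. By Lemma \ref{classical}(b), and since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the event has probability at least
$$\exp\Big\{-4(8d)^dV\sum_{r\ge0}e^{-h-r}\Big\}\ge\exp\big\{-7(8d)^dVe^{-h}\big\}.$$
On it, $\sup|Z_S|\le\sum_r4\sigma_S\sqrt{h+r}/r!\le8e\,\sigma_S\sqrt h\le 22\,\sigma_S\sqrt h$.
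\end{proof}

\section{\bf An arithmetical property of spectral measures}\label{s3}

We use the following form of Freiman's theorem.

\begin{lemma}\label{freiman}
Let $A\subset\R$ be finite and non-empty, with $\cE(A)\ge|A|^3/Q$ and $Q\ge2$. Then some progression of rank at most $C\log^7Q$ and volume at most $Q^C|A|$ contains at least $|A|\exp(-C\log^7Q)$ elements of $A$.
\end{lemma}

\begin{proof}
The Balog--Szemer\'edi--Gowers theorem \cite[Th.\,2.31]{TV} gives $A'\subset A$ with $|A'|\ge|A|/Q'$ and $|A'+A'|\le Q'|A'|$, where $Q'=Q^C$. By Sanders' theorem \cite[Th.\,1.1]{Sa}, the set $2A'-2A'$ contains a proper coset progression $P_0$ of rank at most $C\log^6Q'$ and cardinality at least $|A'|\exp(-C\log^7Q')$. As $\R$ has no torsion, $P_0$ is a progression whose volume is its cardinality.

The Pl\"unnecke--Ruzsa inequality $|iA'-jA'|\le Q'^{\,i+j}|A'|$ \cite[Ch.\,6]{TV} gives $|P_0|\le Q'^4|A'|$ and $|A'-P_0|\le Q'^5|A'|$. Since $\sum_{y\in A'-P_0}|A'\cap(y+P_0)|=|A'||P_0|$, some translate of $P_0$ contains at least $|P_0|/Q'^5$ elements of $A'$.
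\end{proof}

In our application $Q$ is exponential in a power of the level, so this progression captures far too little of $A$. The next proposition enlarges it until it captures a polynomial proportion. For a finitely supported probability $\mu$ on $\R$, let $\check\mu$ be its reflection and put $\nu_r=\mu^{*r}*\check\mu^{*r}$.

\begin{proposition}\label{arith}
There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ be an integer, $1/r\le\delta\le1$ and $N>0$. Assume that the atoms of $\mu$ are at most $1/N$ and that
$$\nu_r(0)\ge\delta^{2r}/N .$$
Then $\mu(P)\ge\delta/13$ for some progression $P$ of rank at most $r^{18}$ and volume at most $Ne^{r^{18}}$.
\end{proposition}

\begin{proof}
Fourier transforms and integrals are taken on the compact dual of the discrete group generated by the support of $\mu$, with its Haar probability. We have $|\hat\mu|\le1$, $\int|\hat\mu|^2\le1/N$ and $\int|\hat\mu|^{2r}=\nu_r(0)$.

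Let $B=\{|\hat\mu|\ge\delta/2\}$. The complement of $B$ contributes at most $(\delta/2)^{2r-2}/N\le\delta^{2r}/(2N)$ to the last integral. So $B$ has measure at least $\delta^{2r}/(2N)\ge e^{-r^2}/N$.

\smallskip
{\it Step 1: a decomposition of $\mu$.} Let $\eps=e^{-2r^2}$ and let $A$ be the set of atoms of mass $>\eps/N$. Then $|A|\le N/\eps$. If a subset $A'$ of $A$ has $\cE(A')\ge\eps N^3$, then $|A'|\ge\eps^{1/3}N$ and $\cE(A')\ge\eps^4|A'|^3$. By Lemma \ref{freiman}, some progression of rank at most $r^{15}$ and volume at most $Ne^{r^{15}}$ contains at least $Ne^{-r^{15}}$ elements of $A'$.

Starting from $A$, we remove such subsets until the remaining set has energy $<\eps N^3$. This takes $J\le e^{2r^{15}}$ steps, and gives
$$\mu=\mu'+\mu''+\mu_1+\dots+\mu_J .$$
Here $\mu'$ is the restriction of $\mu$ to the complement of $A$, $\mu''$ its restriction to the remaining set, and $\mu_j$ is carried by a progression $P_j$ as above. We have
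$$\int|\hat\mu'|^4\le\int|\hat\mu'|^2\le\frac\eps N,\qquad\int|\hat\mu''|^4\le\frac{\eps N^3}{N^4}=\frac\eps N .$$

\smallskip
{\it Step 2: long sums often fall in one progression.} The set where $|\hat\mu'+\hat\mu''|\ge\delta/4$ has measure at most $16(4r)^4\eps/N\le e^{-r^2}/(2N)$. On the rest of $B$ we have $\sum_j|\hat\mu_j|\ge\delta/4$. Hence, for some $j$, $|\hat\mu_j|\ge\delta/(4J)$ on a subset of $B$ of measure at least $e^{-r^2}/(2JN)$. With $q=r^{16}$ this yields
$$\int|\hat\mu|^{2q}|\hat\mu_j|^2\ge\Big(\frac\delta2\Big)^{2q}\frac{e^{-q}}N .$$
Let $W=P_j-P_j$. The function $\mu_j*\check\mu_j$ vanishes outside $W$ and is at most $1/N$. So the integral is at most $\nu_q(W)/N$, and
\begin{equation}\label{nuW}
\nu_q(W)\ge(\delta/4)^{2q}.
\end{equation}

\smallskip
{\it Step 3: enlarging the progression.} This step is a version of Chang's lemma \cite{Ch} relative to $W$, proved by random sampling in the spirit of \cite{BK,Bl}.

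Let $L=\lceil12q/\delta\rceil\le13q/\delta$. Take independent variables $\xi_1,\dots,\xi_{2L}$, the first $L$ with law $\mu$ and the others with law $\check\mu$. Let $\mathcal R$ be the family of the sets $I\subset\{1,\dots,2L\}$ such that $\sum_{i\in I}\xi_i\in W$. By \eqref{nuW},
$$\E|\mathcal R|\ge\binom Lq^2\nu_q(W)\ge\Big(\frac{L\delta}{4q}\Big)^{2q}\ge3^{2q}.$$
Call the index $i$ \emph{dependent} if $\xi_i$ belongs to the symmetric progression
\begin{equation}\label{span}
W+W+\Big\{\sum_{l<i}c_l\xi_l:\ c_l\in\{-1,0,1\}\Big\}.
\end{equation}
If $I\ne I'$ belong to $\mathcal R$, the largest index of their symmetric difference is dependent. So a member of $\mathcal R$ is determined by the dependent indices it contains. Thus $|\mathcal R|\le2^b$, where $b$ is the number of dependent indices.

Let $\eta$ be the largest $\mu$-mass of a set of the form \eqref{span}. By successive conditioning, $\E\,2^b\le(1+\eta)^{2L}$. Therefore $\eta\ge q\log3/L\ge\delta/13$.

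Finally, a set \eqref{span} has rank at most $r^{15}+2L\le r^{18}$, and volume at most $4^{r^{15}}3^{2L}Ne^{r^{15}}\le Ne^{r^{18}}$.
\end{proof}

\section{\bf Proof of Theorem \ref{inverse}}\label{s4}

\subsection{Intermediate results}
In this subsection we assume that
\begin{equation}\label{norm}
\sum_{k\le n}a_k^2\le1,\qquad\max_{k\le n}a_k^2\le1/M .
\end{equation}
Let $S$ be a non-empty set of indices, $\alpha=R_S(0)$, and $\mu=\alpha^{-1}\sum_{k\in S}a_k^2\delta_{\ell_k}$.

\begin{lemma}\label{moments}
We have $\cM R^2\le1/M$ and $\cM R_S^2\le\cM[RR_S]\le\alpha/M$. For every integer $r\ge1$,
$$\cM R_S^{2r}\le(2r+9)\,\alpha^{2r}\nu_r(0).$$
\end{lemma}

\begin{proof}
The numbers $\cM[\cos\lambda_kt\cos\lambda_lt]=\frac12\big(\psi(\lambda_k-\lambda_l)+\psi(\lambda_k+\lambda_l)\big)$ are non-negative. By \eqref{sep} and \eqref{psi}, their sum over $l$ is at most $\frac12\big(1+2\sum_{j\ge1}(2\pi j)^{-2}\big)\le1$. This gives the first claims.

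Next, $|R_S(t)|\le|\sum_{k\in S}a_k^2e^{i\lambda_kt}|$. Hence $\cM R_S^{2r}\le\alpha^{2r}\E\psi(\Sigma)$, where
$$\Sigma=\lambda_{k_1}+\dots+\lambda_{k_r}-\lambda_{k_{r+1}}-\dots-\lambda_{k_{2r}}$$
and the $k_i$ are drawn independently from $S$ with weights $a_k^2/\alpha$. If $T=\infty$, then $\E\psi(\Sigma)=\nu_r(0)$.

If $T<\infty$, then $T\Sigma$ differs by less than $r$ from the same sum formed with the $\ell_k$, whose law is $\nu_r$. As $\nu_r$ is positive definite, $\nu_r(y)\le\nu_r(0)$ for all $y$. So \eqref{psi} gives
$$\E\psi(\Sigma)\le\nu_r(0)\Big(2r+5+2\sum_{j\ge3}\frac4{j^2}\Big)\le(2r+9)\nu_r(0).\qedhere$$
\end{proof}

We say that $S$ is \emph{$w$-diffuse} if $\sum\{a_k^2:k\in S,\ \ell_k\in P\}<1/w$ for every $(M,w)$-small progression $P$.

\begin{proposition}\label{key}
There are absolute constants $\beta_0$ and $C_1\ge1$ such that, under \eqref{norm}, the following holds.

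{\rm(i)} If $\beta\ge\beta_0$, $\alpha\ge1/\beta$ and $S$ is $\beta^{100}$-diffuse, then
$$\cM\big[R\sinh(\beta^2R_S)\big]\le\beta^2\cM[RR_S]+1/M .$$

{\rm(ii)} If $u\ge2$ and $S$ is $u^{C_1}$-diffuse, then $D(u)\ge M(\alpha-1/u)/8$.
\end{proposition}

\begin{proof}
(i) Put $z=\beta^2R_S$. By Lemma \ref{moments} and the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{goal}
\cM(\sinh z-z)^2\le1/M .
\end{equation}
Let $\delta=\beta^{-5}$, $r=\lceil\beta^5\rceil$ and $N=\alpha M$. The atoms of $\mu$ are at most $1/N$, and $r^{18}\le\beta^{100}$. If we had $\nu_r(0)\ge\delta^{2r}/N$, Proposition \ref{arith} would give an $(M,\beta^{100})$-small progression carrying variance at least $\alpha\delta/13\ge\beta^{-100}$ from $S$. This is excluded, so Lemma \ref{moments} gives
$$\cM R_S^{2r}\le(2r+9)\beta^{-10r}/M .$$

Where $|R_S|\le\beta^{-4}$, we have $|z|\le1$ and $|\sinh z-z|\le|z|^3\le\beta^{-2}|R_S|$. Elsewhere $(\sinh z-z)^2\le e^{2\beta^2}\le e^{2\beta^2}(\beta^4R_S)^{2r}$. Consequently
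$$\cM(\sinh z-z)^2\le\frac1M\Big(\beta^{-4}+(2r+9)e^{2\beta^2}\beta^{-2r}\Big),$$
which proves \eqref{goal} when $\beta_0$ is large.

(ii) We may assume $\alpha\ge1/u$. Fix $C_0\ge3$ with $2^{C_0}\ge\beta_0$, and take $C_1=100\,C_0$ and $\beta=u^{C_0}$. Then $\beta\alpha\ge2u$. By (i) and Lemma \ref{moments}, $\cM[R\sinh(\beta^2R_S)]\le2\beta^2\alpha/M$. Lemma \ref{test} now gives $D(u)\ge\alpha M/8$.
\end{proof}

Claim (ii) holds trivially when $S$ is empty.

\subsection{Proof of Theorem \ref{inverse}}
We may assume $\sigma=1$.

(i) Delete the terms with $a_k^2>1/M$. This does not increase $\Upsilon$, and \eqref{norm} now holds. If no term is left there is nothing to prove.

Let $w=(2u)^{C_1}$. As long as some $(M,w)$-small progression carries variance at least $1/w$ among the indices not yet chosen, set these indices aside. This stops after at most $w$ steps. The remaining set $S$ is $w$-diffuse, and $R_S(0)\ge\alpha_M(w)$. By Lemma \ref{integral} and Proposition \ref{key}(ii),
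$$\Upsilon(u)\ge\log2\;D(2u)\ge\frac{M}{12}\Big(\alpha_M(w)-\frac1{2u}\Big).$$

(ii) Split the indices into at most $w$ disjoint sets $S_j$, one for each progression. Apply Lemma \ref{grid} to each of them with
$$h=2w+w\log(8w)+\log(7w)\le Cw^2 .$$
The events obtained are independent, and their intersection has probability at least $\exp(-Me^{-w})$. On it, $\sup|X|\le22\sqrt h\sum_j\sigma_{S_j}\le22\sqrt{hw}\le Cw^{3/2}$. \qed

\section{\bf Proof of Theorem \ref{main}}\label{s5}

In this section and the next, unless otherwise stated, $K$ and $D$ refer to the coefficients $a_k\equiv n^{-1/2}$. We put $\Upsilon_0=-\log\gamma(K)$, and first prove that
\begin{equation}\label{core}
\Upsilon_0\asymp\cH(\Lambda_T).
\end{equation}

\subsection{The upper bound}
Take any partition as in \eqref{H}, with index sets $S_j$, and let
$$h_j=1+\log\big((8d_j)^{d_j}V_j/n_j\big).$$
By Lemma \ref{grid}, $\sup|X_{S_j}|\le22\sqrt{h_jn_j/n}$ with probability at least $e^{-3n_j}$. We lower the level to $n_j/n$ by applying \eqref{scale} to $X_{S_j}$, with $\tau=22\sqrt{h_jn/n_j}$. The new levels add up to $1$, and the $X_{S_j}$ are independent. Hence
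\begin{equation}\label{upper}
\Upsilon_0\le\sum_jn_j\Big(\log\frac n{n_j}+\log h_j+10\Big).
\end{equation}
Since $h_j\le8\big(e+d_j+\log(V_j/n_j)\big)^2$, we get $\Upsilon_0\le C\cH(\Lambda_T)$.

\subsection{The lower bound}
Here \eqref{norm} holds with $M=n$. Apply Lemma \ref{test} with all the indices, $\beta=4$ and $u=2$. As $R\sinh(16R)\le R^2\sinh16$, we get $D(2)\ge cn$. So by Lemma \ref{integral},
\begin{equation}\label{linear}
\Upsilon_0\ge cn .
\end{equation}

Let $w_s=2^{C_1s}$ and $S_0=\{1,\dots,n\}$. At stage $s\ge1$ we start from $S_{s-1}$. As long as some $(n,w_s)$-small progression contains at least $n/w_s$ of the remaining $\ell_k$, we remove these indices and make them one part. Let $S_s$ be what is left. It is $w_s$-diffuse, and it is empty as soon as $w_s\ge n$. We thus obtain a partition of $\Lambda_T$.

A part formed at stage $s$ has $n/n_j\le w_s$, $d_j\le w_s$ and $\log(V_j/n_j)\le2w_s$. Its cost is at most $\log w_s+\log(e+3w_s)\le4C_1s$. Therefore
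$$\cH(\Lambda_T)\le4C_1\sum_{s\ge1}s\,|S_{s-1}\setminus S_s|=4C_1\sum_{s\ge0}|S_s| .$$
On the other hand, Proposition \ref{key}(ii) with $u=2^s$ gives $|S_s|\le n2^{-s}+8D(2^s)$ for $s\ge1$. By Lemma \ref{integral},
$$\sum_{s\ge0}|S_s|\le2n+12\,\Upsilon_0 .$$
Together with \eqref{linear}, this proves \eqref{core}.

\subsection{End of the proof}
If $T<\infty$, the numbers $\pm\lambda_k$ are at least $4\pi/T$ apart. The theorem of Montgomery and Vaughan \cite{MV} then shows that the mean square of $\langle v_t,y\rangle$ over $[0,T]$ is at least half of its mean square over $\R$. The latter equals $|y|^2/(2n)$. Hence $|y|^2\le4n$ on $K$, and $|y|^2\le2n$ if $T=\infty$.

For general coefficients, $e^{-\Upsilon(\Theta)}=\P\{\Delta G\in K\}$, where $\Delta$ is diagonal with entries $\sqrt n|a_k|/\Theta\ge1$, each taken twice. On $K$ we have $\varphi(\Delta^{-1}y)\le e^{2n}\varphi(y)$. So \eqref{det} gives
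$$\Upsilon_0+\log\det\Delta-2n\le\Upsilon(\Theta)\le\Upsilon_0+\log\det\Delta .$$
Moreover $\Upsilon(\Theta)\ge\Upsilon_0\ge cn$, by Lemma \ref{classical}(a) and \eqref{linear}. This absorbs the term $2n$, and (i) follows from \eqref{core}.

If $a_k\equiv1$ and $u\ge1$, then $\Upsilon_0-2n\log u\le\Upsilon(u\sqrt n)\le\Upsilon_0$ by \eqref{scale}. This gives (ii). \qed

\begin{proof}[Proof of Corollaries \ref{cyc} and \ref{volume}]
For Corollary \ref{cyc}, apply Theorem \ref{main} to $X$ on $[0,T]$ and to $X^\perp$ on $\R$, and use \eqref{onesided}.

Now let $T=\infty$. In the coordinates $y$, we have $B_\infty=K\subset B_2=\{|y|^2\le2n\}$. Also $\vol B_2=e^{O(n)}$, and $\varphi=e^{O(n)}$ on $B_2$. So $\log(\vol B_2/\vol B_\infty)$ is non-negative and equals $\Upsilon_0+O(n)$. This gives claim (i).

In claim (ii), necessarily $m\ge2n$ and $\rho\ge1$. Let $h=\log(em/n)$. Lemma \ref{classical}(b), applied at the nodes, gives $\Upsilon(\rho\sqrt{2h})\le2me^{-h}\le n$. By \eqref{scale}, $\Upsilon_0\le n+n\log(2\rho^2h)$, and we conclude with \eqref{core}.
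\end{proof}

\section{\bf Flat polynomials and particular frequencies}\label{s6}

\subsection{Proof of Theorem \ref{flat}}
Here $T=\infty$.

{\it Upper bound.} Let $\beta=(\kappa/2)^{1/100}$. Since $F_u\le3^n$, we may assume that $\beta\ge\max(\beta_0,u)$. The set of all indices is $\beta^{100}$-diffuse for $M=n$, and $\cM R^2=1/(2n)$. By Lemma \ref{test} and Proposition \ref{key}(i),
$$D(1/\beta)\ge2n\,\frac{(\beta-1/\beta)^2}{\beta^2+2}\ge2n-\frac{8n}{\beta^2}.$$
By \eqref{F}, this means that $\E\sup_{y\in K}\big(2\beta^{-1}\langle G,y\rangle-\beta^{-2}|y|^2\big)\le8n/\beta^2$. As $|y|^2\le2n$ on $K$,
$$\E\sup_{y\in K}\langle G,y\rangle\le5n/\beta .$$

Each vector $\eps$ counted by $F_u$ gives a point of $uK$, with cosine coordinates $\eps$ and sine coordinates $0$. Let $0<\delta\le1$, and take a maximal $\sqrt{\delta n}$-separated subset of these vectors. By Sudakov's inequality \cite[Th.\,3.18]{LT}, the logarithm of its cardinality is at most $Cu^2n/(\beta^2\delta)$. The number of vectors of $\{-1,0,1\}^n$ within distance $\sqrt{\delta n}$ of a given one is at most
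$$\sum_{i\le\delta n}\binom ni2^i\le\delta^{-\delta n}(1+2\delta)^n\le e^{3\sqrt\delta\,n}.$$
The choice $\delta=(u/\beta)^{4/3}$ gives $\log F_u\le Cn(u/\beta)^{2/3}$, which is enough.

\smallskip
{\it Lower bound.} We use the pigeonhole argument of Giannopoulos \cite{Gi}. Let $m=\lfloor c_1n/\kappa^2\rfloor$, where $c_1$ is a small absolute constant. If $m=0$, the bound $F_u\ge3$ suffices.

Otherwise choose a set $S$ of $m$ indices whose frequencies lie in an $(n,\kappa)$-small progression. Put
$$h=\log\big(70(8\kappa)^\kappa e^\kappa n/m\big)\le C\kappa^2+\log(2/c_1).$$
Then $22\sqrt{mh}\le\sqrt n$ if $c_1$ is small. By Lemma \ref{grid} with $a_k\equiv1$ and Lemma \ref{classical}(a), the symmetric convex set
$$K'=\Big\{y\in\R^S:\ \sup_\R\Big|\sum_{k\in S}y_ke^{i\lambda_kt}\Big|\le\sqrt n\Big\}$$
satisfies $\gamma(K')\ge e^{-m/10}$.

By symmetry, $\gamma(K'+\eps)\ge e^{-m/2}\gamma(K')$ for each $\eps\in\{-1,1\}^S$. These $2^m$ translates have total measure at least $e^{m/11}$. So some point belongs to at least $e^{m/11}$ of them. Fix one of these, $K'+\eps^0$. The corresponding vectors $(\eps-\eps^0)/2$ are distinct, belong to $K'$ and have coordinates $0,\pm1$. Hence $\log F_u\ge m/11$. \qed

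\subsection{Independent periods}
Let $\Lambda$ be the union of the $J$ sets $\{\omega_j,\dots,m\omega_j\}$. A progression of rank $d$ spans a $\mathbb Q$-vector space of dimension at most $d+1$. It therefore contains at most $(d+1)n/J$ elements of $\Lambda$. So every part costs at least $\log J$. The natural partition has cost $\log J+\log(e+1)$. Thus $\cH(\Lambda)\asymp n\log(eJ)$.

\subsection{Squares and primes}
Here Lemmas \ref{integral} and \ref{test} give the exact leading term. Let $T=\infty$, suppose that $Q=n^3/\cE(\Lambda)$ is large, and put $\beta^2=\frac14\log Q$. We have $\cM R^4\le1/(Qn)$ and $|\sinh z-z|\le|z|^3e^{|z|}$, so that
$$\cM\big[R\sinh(\beta^2R)\big]\le\frac{\beta^2}{2n}+\frac{\beta^6e^{\beta^2}}{Qn}\le\frac{\beta^2+1}{2n}.$$
Hence $D(u)\ge2n(1-u/\beta)^2(1-\beta^{-2})$ for $u\le\beta$. Integrating over $[1,\beta]$ gives
$$\Upsilon_0\ge n\log\log Q-Cn .$$
If $\Lambda\subset\{1,\dots,V\}$, then \eqref{upper} gives $\Upsilon_0\le n\log\log(8eV/n)+10n$.

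For the squares, $V=n^2$, and $\cE(\Lambda)\le Cn^{5/2}$ by the divisor bound. For the primes, $V\le Cn\log n$, and $\cE(\Lambda)\le Cn^3/\log n$ by the upper bound sieve. The estimates of Section \ref{s1} follow.

In both cases $Q\to\infty$. By the Cauchy--Schwarz inequality, any $\Lambda$ satisfies $\cE(\Lambda)\ge(n/\kappa)^4/(2^\kappa ne^\kappa)$. So $\kappa\to\infty$ as well.

\subsection{Logarithms of primes}
Let $\Lambda=\{\log p:p\le x\}$ and $T\ge x^4$, with $x$ large. Then \eqref{sep} holds. Using either single points or one interval of integers, we get $\cH(\Lambda_T)\le Cn\log\min(\log T,n)$.

For the converse let $q=\min\big(\lfloor\log T/\log x\rfloor-1,\lfloor\sqrt n\rfloor\big)\ge3$. The logarithms of two different products of $q$ primes $\le x$ differ by at least $x^{-q}$, and $T\ge qx^q$. So different $q$-element subsets of $\Lambda_T$ have different sums.

Consider a part with $m$ elements, in a progression of rank $d$ and volume $V$. If $m\le n^{9/10}$, its cost is at least $\frac1{10}\log n$. Otherwise the inequality $\binom mq\le q^dV$ gives
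$$d\log q+\log\frac Vm\ge\Big(\frac{2q}5-1\Big)\log n\ge\frac{q\log n}{15}.$$
Since $1\le\log q\le\sqrt{q\log n}$, it follows that $d+\log(V/m)\ge\sqrt{q\log n}/15$. As $q\log n\ge c\min(\log T,\sqrt n)$, every part costs at least $c\log\min(\log T,n)$. Theorem \ref{main} now gives the last estimate of Section \ref{s1}.

\end{document}
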